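# TRANSLATED MOMENTS ON SYMMETRIC SPACES OF NONPOSITIVE CURVATURE AND APPLICATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a simply connected symmetric space of nonpositive curvature, a law with finite $p$th moment is determined by the function $t\mapsto E\,d(X,t)^p$ whenever $p>0$ is not an even integer. Every even exponent fails if the space has a flat factor, or an irreducible factor with only even root multiplicities. Otherwise at most finitely many fail. In particular, the Fréchet function determines square integrable laws on real hyperbolic space exactly in even dimensions. Applications concern spatial distribution functions, energy distance and empirical Hall processes.

## 1. Introduction

Let $M$ be a simply connected Riemannian symmetric space of nonpositive curvature, with distance $d$ and base point $o$, and put $|x|:=d(o,x)$. Thus $M=\mathbb R^a\times M_1$, where $M_1$ is of noncompact type and either factor may be absent. Examples are the hyperbolic spaces and the cones of positive definite matrices with the affine invariant metric.

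Let $X,X_1,X_2,\ldots$ be independent random elements of $M$ with law $P$. When $p>0$ and $E|X|^p<\infty$, we define the *Hall function* and the *Hall process* by
$$h_P(t):=E\,d(X,t)^p,\qquad H_n(t):=n^{-1/2}\sum_{i=1}^n\big(d(X_i,t)^p-h_P(t)\big),\qquad t\in M.$$
For $p=2$, $h_P$ is the *Fréchet function*, whose minimizer is the mean of $P$ (cf. [3]). Hall [10] proved the following result, which is also a form of the Plotkin–Rudin equimeasurability theorem (cf. [19]).

**THEOREM A.** *If $M=\mathbb R$ and $p>0$ is not an even integer, then a law with finite $p$th moment is determined by its Hall function.*

This theorem led Csörgő, Csörgő, Horváth and Mason [4] to introduce $H_n$ on the line. Their Theorem 4.1 approximates it by Gaussian processes on bounded intervals, provided that $p>1$ and $E|X|^{2p}<\infty$. Such an approximation gives inference about the whole law only if $h_P$ determines $P$. We study this question when $M$ is curved.

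Theorem A is known to hold in $\mathbb R^a$ (cf. Mattner [17], and Koltchinskii [13] for $p=1$). For curved spaces the closest results we know are those of Lyons. They cover $p<1$ on spaces of negative type [15] and $p=1$ on real hyperbolic spaces [16], and they rest on conditional negative definiteness of $d^p$. That property fails for all $p>2$. By Kazhdan's property (T) it fails for every $p$ on positive definite matrices of order at least three (cf. [1]). The Euclidean Fourier argument does not carry over directly either: volume grows exponentially, and $|x|^p$ is not tempered for the spherical transform.

We work under a weaker moment condition than that of Theorem A. Put $p':=\max(p-1,0)$. Since
$$\big|d(x,t)^p-|x|^p\big|\le C(1+|t|)^p(1+|x|)^{p'},\tag{1.1}$$
the *centred Hall function*
$$h^\circ_\mu(t):=\int\big(d(x,t)^p-|x|^p\big)\,d\mu(x)$$
exists for every finite signed measure with $\int(1+|x|)^{p'}d|\mu|<\infty$. We call $p$ *determining* if, for such measures, $h^\circ_\mu\equiv0$ implies $\mu=0$. In that case $h_P=h_Q$ implies $P=Q$. Let $\mathscr E(M)$ be the set of those $p>0$ which are not determining.

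Our main aim is to prove the following description of $\mathscr E(M)$ (cf. Theorems 3.1 and 4.2):

- If $M$ has a flat factor, or an irreducible factor with only even root multiplicities, then $\mathscr E(M)=\{2,4,6,\ldots\}$.
- Otherwise $\mathscr E(M)=\{2,4,\ldots,2k\}$ for some finite $k\ge0$, and this set is empty if $M$ has rank one.

Each exponent in $\mathscr E(M)$ already fails for smooth, compactly supported densities. We give an exact criterion for an even exponent to fail (Theorem 4.1), but we do not compute $k$ in higher rank. The results are then applied to spatial distribution functions, to the energy distance on complex hyperbolic spaces, and to tests based on the Hall process.

## 2. Uniqueness for functions of the distance

In this section $M=G/K$ is of noncompact type, with dimension $N$ and rank $r$. Here $G$ is the identity component of the isometry group and $K$ fixes $o$.

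Let $\mathfrak a\subset T_oM$ be tangent to a maximal flat. We identify $\mathfrak a$ with its dual and extend the inner product bilinearly. Write $W$ for the Weyl group, $\mathfrak a^+$ for the open positive chamber and $m_\alpha$ for the root multiplicities. Sums and products over $\alpha$ run over the positive roots. Set
$$\rho:=\tfrac12\sum m_\alpha\alpha\in\mathfrak a^+,\qquad \delta:=e^{2\rho}\prod(1-e^{-2\alpha})^{m_\alpha},\qquad \mathscr T:=\mathfrak a+i\,\overline{\mathfrak a^+}.$$

Let $e_1,\ldots,e_r$ be the basis dual to the simple roots $\alpha_1,\ldots,\alpha_r$. Then $\langle e_j,e_k\rangle\ge0$ and $\rho_j:=\langle\rho,e_j\rangle>0$. For $H=\sum y_je_j$ we put $z_j:=e^{-2y_j}$. The letter $\nu$ runs over the combinations of $2\alpha_1,\ldots,2\alpha_r$ with nonnegative integer coefficients, so that the $e^{-\nu}$ are the monomials in $z_1,\ldots,z_r$.

A $K$-invariant function on $M$ is regarded as a function on $\mathfrak a^+$. Let $\mathscr D$ be the space of $K$-invariant functions in $C_c^\infty(M)$. We use the following standard facts ([12], Chapters II and IV, and [11], Part I).

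**(S.1)** On $K$-invariant functions, the volume $dx$ is a constant multiple of $\delta\,dH$, and the Laplacian is
$$\Delta=\Delta_{\mathfrak a}+\sum m_\alpha\coth\alpha\;\partial_\alpha.$$
Every $G$-invariant differential operator has a radial part whose coefficients are polynomials in the $\coth\alpha$.

**(S.2)** The spherical functions $\varphi_\lambda$ are entire and $W$-invariant in $\lambda$, and $\varphi_{\pm i\rho}\equiv1$. We have $|\varphi_{\pm\lambda}|\le1$ when $\operatorname{Im}\lambda\in\operatorname{conv}(W\rho)$. Also $\int_K\varphi_{-\lambda}(g^{-1}kt)\,dk=\varphi_\lambda(go)\varphi_{-\lambda}(t)$.

**(S.3)** The transform $\hat u(\lambda):=\int u\varphi_{-\lambda}\,dx$ maps $\mathscr D$ onto the Euclidean Fourier transforms of the $W$-invariant functions in $C_c^\infty(\mathfrak a)$. Its inverse is $u=\mathrm{const}\int_{\mathfrak a}\hat u(\xi)\varphi_\xi|c(\xi)|^{-2}d\xi$. The function $1/c(-\lambda)$ is holomorphic near $\mathscr T$ and polynomially bounded on $\mathscr T$.

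**(S.4)** Let $\Phi_\lambda=e^{i\lambda-\rho}(1+\cdots)$ be the Harish-Chandra series in the $e^{-\nu}$, which solves $\Delta\Phi_\lambda=-(\langle\lambda,\lambda\rangle+|\rho|^2)\Phi_\lambda$. The expansion $\varphi_\xi=\sum_wc(w\xi)\Phi_{w\xi}$ turns the inversion formula into
$$u(H)=\mathrm{const}\int_{\mathfrak a}\hat u(\xi)\,\Phi_\xi(H)\,c(-\xi)^{-1}d\xi,\qquad H\in\mathfrak a^+.$$

**(S.5)** The $G$-invariant differential operators $D_q$ correspond bijectively to the $W$-invariant polynomials $q$, with $\widehat{D_qu}=q\hat u$ and $D_q\Phi_\lambda=q(\lambda)\Phi_\lambda$. The order of $D_q$ is the degree of $q$.

Consider the following conditions on a function $f$ on $[0,\infty)$.

**(C.1)** $f$ extends holomorphically to $|\arg s|<\pi/4$, and there $|f(s)|\le C(1+|s|)^b$ for some $b\ge0$.

**(C.2)** Near zero, $f(s)=f_0(s^2)+f_1(s^2)\sigma(s)$, with $f_0,f_1$ smooth and $f_1(0)\ne0$. Here either $\sigma(s)=s^\beta$ and $\beta>0$ is not an even integer, or $\sigma(s)=s^\beta\log s$ and $\beta>0$ is an even integer.

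We say that a finite complex measure $\mu$ *annihilates* $f$ if, for every $v\in C_c^\infty(M)$ with $\int v=0$, the function $x\mapsto\int v(t)f(d(x,t))\,dt$ is $\mu$-integrable and has integral zero.

**THEOREM 2.1.** *If $M$ is of noncompact type and $f$ satisfies* (C.1) *and* (C.2), *then only the zero measure annihilates $f$.*

The proof represents a derivative of $f(|x|)$ as an integral of bounded spherical functions. The surface of integration is real except near finitely many hyperplanes, and the singularity in (C.2) forces the real part to contribute.

Several devices have precedents. The function $F$ below is an analogue of the Carleman transform, used on the hyperbolic plane in [2]. Complex rotation on symmetric spaces appears in [18]. Conjugation by $\delta^{1/2}$ goes back to Gangolli [9]; we combine it with a majorant that gives a bound up to the walls.

**LEMMA 2.1.** *For $\lambda\in\mathscr T$ we have $\delta\Phi_\lambda=e^{i\lambda+\rho}\Theta_\lambda$, where $\Theta_\lambda=\sum_\nu\theta_\nu(\lambda)e^{-\nu}$ has coefficients rational in $\lambda$ and without poles on $\mathscr T$. The series converges locally uniformly for $\max|z_j|<1$, uniformly in $\lambda\in\mathscr T$, and*
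$$|\Theta_\lambda|\le C\prod_\alpha\left(\frac{|1-e^{-2\alpha}|}{1-|e^{-2\alpha}|}\right)^{m_\alpha/2}\tag{2.1}$$
*with $C$ independent of $\lambda$. Moreover, coefficient by coefficient,*
$$\Theta_{is\rho}\to\prod_\alpha(1-e^{-2\alpha})^{m_\alpha/2}\qquad\text{as } s\to\infty.\tag{2.2}$$

**Proof.** We have
$$\Delta_{\mathfrak a}\delta^{\pm1/2}=\Big(|\rho|^2+\sum g_\alpha^\pm\sinh^{-2}\alpha\Big)\delta^{\pm1/2},\qquad g^\pm_\alpha:=\tfrac14m_\alpha(m_\alpha+2m_{2\alpha}\mp2)|\alpha|^2.$$
The upper sign is the classical identity ([11], Part I, Theorem 2.1.1). The lower sign follows, because the two potentials differ by $\Delta_{\mathfrak a}\log\delta=-\sum m_\alpha|\alpha|^2\sinh^{-2}\alpha$. Notice the strict inequality $|g_\alpha^+|<g_\alpha^-$.

Write $\delta^{1/2}\Phi_\lambda=e^{i\lambda}\sum a_\nu(\lambda)e^{-\nu}$ and $\delta^{-1/2}=e^{-\rho}\sum b_\nu e^{-\nu}$. Then $a_0=b_0=1$ and all $b_\nu$ are positive. Since $\sinh^{-2}\alpha=4\sum_{l\ge1}le^{-2l\alpha}$, the differential equations give
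$$\big(|\nu|^2-2i\langle\lambda,\nu\rangle\big)a_\nu=4\sum_{\alpha,\,l\ge1}l\,g_\alpha^+a_{\nu-2l\alpha},$$
$$\big(|\nu|^2+2\langle\rho,\nu\rangle\big)b_\nu=4\sum_{\alpha,\,l\ge1}l\,g_\alpha^-b_{\nu-2l\alpha}.$$
For $\lambda\in\mathscr T$ the factor in front of $a_\nu$ has real part at least $|\nu|^2$. Hence each $a_\nu$ is rational and bounded on $\mathscr T$, and $a_\nu(is\rho)\to0$ for $\nu\ne0$.

For all but finitely many $\nu$, and for every $\alpha$,
$$|g_\alpha^+|/|\nu|^2\le g_\alpha^-/\big(|\nu|^2+2\langle\rho,\nu\rangle\big).$$
Induction on the height of $\nu$ therefore gives $|a_\nu|\le Cb_\nu$ on $\mathscr T$. All assertions now follow from
$$\Theta_\lambda=\prod(1-e^{-2\alpha})^{m_\alpha/2}\sum a_\nu e^{-\nu},\qquad \sum b_\nu|e^{-\nu}|=\prod(1-|e^{-2\alpha}|)^{-m_\alpha/2}.\qquad\square$$

Assume (C.1) and put $\zeta_j(\lambda):=\langle i\lambda+\rho,e_j\rangle$. For $\lambda\in\mathscr T$ with all $\operatorname{Re}\zeta_j<0$, define
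$$F(\lambda):=\frac{c_0}{c(-\lambda)}\int_{(0,\infty)^r}f(|H|)\,\Theta_\lambda(H)\,e^{\sum\zeta_jy_j}\,dy.\tag{2.3}$$
Move the integral in (S.4) to $\mathfrak a+i(1+\varepsilon)\rho$, $\varepsilon>0$, where $\operatorname{Re}\zeta_j=-\varepsilon\rho_j$. By (2.1), $\Theta_\lambda$ is bounded on the real chamber, so Fubini's theorem applies. For a suitable constant $c_0>0$ we obtain
$$\int_Mv(t)f(|t|)\,dt=\int_{\mathfrak a+i(1+\varepsilon)\rho}\hat v\,F\,d\lambda,\qquad v\in\mathscr D.\tag{2.4}$$

Next we continue $F$ analytically. Suppose that $|\arg y_j|\le\pi/6$ for all $j$. Then $|\arg\alpha(H)|\le\pi/6$. The inequality
$$|1-e^{-s}|\le(|s|/\operatorname{Re}s)(1-e^{-\operatorname{Re}s}),\qquad\operatorname{Re}s>0,$$
shows that the right side of (2.1) is bounded. Since $\langle e_j,e_k\rangle\ge0$, we also have $|\arg\langle H,H\rangle^{1/2}|\le\pi/6$, and (C.1) applies.

By Cauchy's theorem we may therefore rotate each ray of integration in (2.3), separately, by an angle of at most $\pi/6$. This extends $F$ to those $\lambda\in\mathscr T$ for which all $|\arg\zeta_j|>\pi/3$. The extension is continuous, and holomorphic in the interior. If all $|\arg\zeta_j|\ge5\pi/12$, the rays can be chosen so that $\operatorname{Re}(\zeta_jy_j)\le-|\zeta_jy_j|\sin(\pi/12)$. Then
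$$|F(\lambda)|\le C|c(-\lambda)|^{-1}\prod_j\big(|\zeta_j|^{-1}+|\zeta_j|^{-b-1}\big).\tag{2.5}$$

Put
$$\omega(\xi):=\min_{w,j}|\langle w\xi,e_j\rangle|,\qquad R:=4\max_j\rho_j.$$
Choose a smooth function $\ell:\mathfrak a\to[0,1]$ with bounded gradient, equal to $1$ where $\omega\le R$ and to $0$ where $\omega\ge R+1$. Define
$$\Gamma:=\{\xi+i\ell(\xi)\rho:\ \xi\in\mathfrak a\},\qquad q(\lambda):=\prod_{w\in W}\prod_{j=1}^r\zeta_j(w\lambda),\qquad D:=D_q.$$
The degree of $q$ is $\kappa:=r|W|$. Since $q(i\rho)=0$, we have $\int Du=0$ for $u\in\mathscr D$. By (S.2), $|\varphi_{\pm\lambda}|\le1$ on $\Gamma$. Fix an integer $L_0>b+1$.

**LEMMA 2.2.** *Under* (C.1), *the function $q^{L_0}F$ extends continuously to $\Gamma$ and is $O((1+|\lambda|)^A)$ there, for some $A\ge0$. For $L\ge L_0$, $u\in\mathscr D$ and $x\in M$,*
$$\int_MD^Lu(t)\,f(d(x,t))\,dt=\int_\Gamma\hat u(\lambda)\,\varphi_\lambda(x)\,q(\lambda)^LF(\lambda)\,d\lambda.\tag{2.6}$$

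**Proof.** Deform $\mathfrak a+i(1+\varepsilon)\rho$ linearly into $\Gamma+i\varepsilon\rho$. Over $\{\omega\le R\}$ nothing moves, and $\operatorname{Re}\zeta_j<0$. Elsewhere $|\operatorname{Im}\zeta_j|\ge R\ge4\operatorname{Re}\zeta_j$, and $\arctan4>5\pi/12$. Thus $F$ is holomorphic and satisfies (2.5) throughout the deformation. As $\hat v$ decreases rapidly, Stokes' theorem lets us take the integral in (2.4) over $\Gamma+i\varepsilon\rho$.

The factor $q^{L_0}$ removes the singularities in (2.5), which proves the first assertion. Taking $v=D^Lu$ and letting $\varepsilon\downarrow0$, we get (2.6) for $x=o$ by dominated convergence.

For $x=go$, apply this case to the function $t\mapsto\int_Ku(gkt)\,dk$. By (S.2) its transform is $\hat u(\lambda)\varphi_\lambda(x)$. $\square$

For a finite complex measure $\mu$ write $\tilde\mu(\lambda):=\int\varphi_\lambda\,d\mu$.

**LEMMA 2.3.** *Suppose that, for every $\mu$ annihilating $f$, the function $\tilde\mu$ vanishes on a nonempty open subset of $\mathfrak a$. Then every such $\mu$ is zero.*

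**Proof.** The set $\operatorname{conv}(W\rho)$ is a neighbourhood of $0$. So $\tilde\mu$ is holomorphic near $\mathfrak a$, and it vanishes on all of $\mathfrak a$. By (S.3), $\int u\,d\mu=0$ for $u\in\mathscr D$. The translates of $\mu$ by $G$ also annihilate $f$, so the same holds for all translates of $u$. Letting $u$ run through an approximate identity gives $\mu=0$. $\square$

**Proof of Theorem 2.1.** Put
$$R':=R+1+(|\rho|+1)\max_j|e_j|,\qquad\Omega:=\{\omega>R'\},\qquad F^W(\xi):=\sum_wF(w\xi).$$
The function $F^W$ is continuous on the open set $\Omega$. By Lemma 2.3 it suffices to show that $\tilde\mu F^W=0$ on $\Omega$ whenever $\mu$ annihilates $f$, and that $F^W\not\equiv0$ on $\Omega$.

For the first claim, integrate (2.6) with respect to $\mu$. This gives
$$\int_\Gamma\psi\,\tilde\mu\,q^{L_0}F\,d\lambda=0\tag{2.7}$$
for $\psi=\hat u$, $u\in\mathscr D$. Fix $\xi_0\in\Omega$ and let
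$$\psi_T(\lambda):=(T/\pi)^{r/2}\sum_w\exp\big(-T\langle\lambda-w\xi_0,\lambda-w\xi_0\rangle\big).$$
The inverse Euclidean transform of $\psi_T$ has Gaussian decay. Cutting it off smoothly and using (S.3), we approximate $\psi_T$ by functions $\hat u$, uniformly on $\Gamma$ with any polynomial weight. Hence (2.7) holds for $\psi_T$.

On the part of $\Gamma$ over $\{\omega\le R+1\}$ we have $|\operatorname{Re}\lambda-w\xi_0|\ge|\rho|+1$ and $|\operatorname{Im}\lambda|\le|\rho|$. Its contribution therefore tends to zero as $T\to\infty$. The rest of $\Gamma$ is real, and its contribution tends to $\tilde\mu(\xi_0)q(\xi_0)^{L_0}F^W(\xi_0)$. Since $q$ has no real zeros, the first claim follows.

For the second claim, suppose that $F^W\equiv0$ on $\Omega$. By $W$-invariance, the part of $\Gamma$ over $\Omega$ then contributes nothing to (2.6). At each remaining point one linear factor of $q$ is bounded by a fixed constant, so that
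$$|q^LF|\le C_L(1+|\lambda|)^{L(\kappa-1)+A}.$$
Fix an integer $L\ge L_0$ with $L>A+r+2+\beta$. For a $K$-invariant $\chi\in C_c^\infty(T_oM)$ and $0<\tau\le1$, let $u_\tau(\exp_oY):=\chi(Y/\tau)$. Since $\|\Delta^ku_\tau\|_1\le C_k\tau^{N-2k}$, on $\Gamma$ we have
$$|\hat u_\tau(\lambda)|\le C_k\tau^{N-2k}(1+|\lambda|)^{-2k}.$$
Take for $2k$ the least even integer exceeding $L(\kappa-1)+A+r$. Then (2.6) yields, as $\tau\downarrow0$,
$$\int D^Lu_\tau(t)\,f(|t|)\,dt=O\big(\tau^{N-L\kappa+L-A-r-2}\big)=o\big(\tau^{N+\beta-L\kappa}\big).\tag{2.8}$$

We now evaluate the same integral in normal coordinates. Let $S(\partial)$ be the principal part of $D$ at $o$. It is nonzero, $K$-invariant and homogeneous of order $\kappa$, and
$$D^Lu_\tau(\exp_o\tau Y)=\tau^{-L\kappa}\big(S(\partial)^L\chi(Y)+O(\tau)\big).$$
The smooth term in (C.2) contributes $O(\tau^N)$, by integration by parts. Hence the integral equals
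$$f_1(0)\,\tau^{N+\beta-L\kappa}\Big(\int\sigma(|Y|)\,S(\partial)^L\chi(Y)\,dY+o(1)\Big).\tag{2.9}$$
In the logarithmic case the term with $\log\tau$ drops out, because $|Y|^\beta$ is then a polynomial of degree less than $L\kappa$.

Away from the origin, the Euclidean Fourier transform of $\sigma(|Y|)$ is a nonzero multiple of $|\eta|^{-N-\beta}$. Thus $S(-\partial)^L\sigma(|Y|)$ is a nonzero $K$-invariant distribution. We can therefore choose $\chi$ so that the integral in (2.9) is not zero. This contradicts (2.8). $\square$

## 3. Exponents that are not even

We return to a general $M=\mathbb R^a\times M_1$.

**THEOREM 3.1.** *Let $M$ be a simply connected symmetric space of nonpositive curvature. Every $p>0$ which is not an even integer is determining. In particular, for such $p$, two laws with finite $p$th moments and the same Hall function coincide.*

**Proof.** Let $h^\circ_\mu\equiv0$. If $a=0$, then (1.1) and Fubini's theorem show that $\mu$ annihilates $f(s)=s^p$, and Theorem 2.1 applies.

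Let $a\ge1$, and write $x=(x_0,x_1)$, $t=(t_0,t_1)$ and $\beta:=p+a$. For $\eta\in\mathbb R^a\setminus\{0\}$ put
$$f_\eta(s):=\int_0^\infty e^{-vs^2-|\eta|^2/(4v)}\,v^{-1-\beta/2}\,dv=2(2s/|\eta|)^{\beta/2}\,\mathrm K_{\beta/2}(|\eta|s),$$
where $\mathrm K$ is the Macdonald function. The integral shows that $f_\eta$ satisfies (C.1) with $b=0$. The series for $\mathrm K_{\beta/2}$ at zero gives (C.2).

Away from $\eta=0$, the Fourier transform of $y\mapsto(|y|^2+s^2)^{p/2}$ on $\mathbb R^a$ is $\pi^{a/2}f_\eta(s)/\Gamma(-p/2)$. For $p<0$ and $s>0$ this follows from the gamma integral. It extends by analyticity in $p$ and then, for $p>0$, by continuity to $s=0$. The constant is nonzero because $p$ is not an even integer.

Integrate $h^\circ_\mu(t_0,t_1)$ in $t_0$ against Schwartz functions whose Fourier transforms have compact support not containing $0$. Inequality (1.1) justifies the interchange of integrals, and the centring term drops out. We obtain
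$$\int e^{i\langle\eta,x_0\rangle}f_\eta\big(d(x_1,t_1)\big)\,d\mu(x)=0,\qquad\eta\ne0,\ t_1\in M_1.$$
By Theorem 2.1, the projection of $e^{i\langle\eta,x_0\rangle}\mu$ on $M_1$ is zero. If $M_1$ is a point, this follows instead from $f_\eta(0)>0$. By continuity the same is true for $\eta=0$. Uniqueness for Fourier transforms now gives $\mu=0$. $\square$

**Remark 3.1.** The curvature assumption cannot be dropped. On the unit sphere, all antipodally symmetric laws have $h_P\equiv\pi/2$ for $p=1$.

## 4. Even exponents and the Fréchet function

For even $p$ the function $|x|^p$ is smooth, so (C.2) is not available. In this case every failure of uniqueness comes from a differential equation. Below, *invariant* refers to the identity component of the isometry group, and $D^{\mathsf t}$ is the transpose of $D$ with respect to volume.

**THEOREM 4.1.** *Let $M$ be as in Theorem* 3.1 *and let $p$ be a positive even integer. The following are equivalent:*

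(i) $p\in\mathscr E(M)$;

(ii) *some nonzero invariant differential operator annihilates $|x|^p$;*

(iii) *two distinct laws with smooth, compactly supported densities have the same Hall function.*

**Proof.** Clearly (iii) implies (i).

Let $D_0$ be an operator as in (ii). By invariance it annihilates $d(\cdot,t)^p$ for every $t$. Choose $\chi\in C_c^\infty(M)$ with $v:=D_0^{\mathsf t}\Delta\chi\ne0$. Then $\int v=0$, and $\int v(x)d(x,t)^pdx=0$ for all $t$. Take a smooth, compactly supported density which is positive on the support of $v$. Adding to it a small multiple of the real or imaginary part of $v$ gives (iii).

It remains to derive (ii) from (i). If $a\ge1$, a power of the Laplacian of $\mathbb R^a$ satisfies (ii). So let $a=0$, and use Section 2 with $f(s)=s^p$. Choose an integer $l$ with $2l\ge1+\max\rho_j$, and put
$$q_*(\lambda):=\prod_{w\in W}\prod_{j=1}^r\prod_{k=0}^{l-1}\big(\zeta_j(w\lambda)-2k\big),\qquad D_*:=D_{q_*}.$$
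These do not depend on $p$. We claim that $q_*^{p+1}F$ extends to a continuous, polynomially bounded function on $\mathscr T$, holomorphic in the interior.

Split the integral (2.3) according to the set $I$ of those $j$ for which $y_j>1$. Keep $y_j$ real for $j\notin I$, and let $z_j$ range over the disc $|z_j|\le e^{-1}$ for $j\in I$. Each $e^{-2\alpha}$ is then either positive or of modulus at most $e^{-1}$. By (2.1), $\Theta_\lambda$ is uniformly bounded there.

Apply Taylor's formula in each $z_j$, $j\in I$, together with Cauchy's estimates. On the domain of integration this writes $\Theta_\lambda$ as a finite sum of terms
$$\Theta'_\lambda\prod_{j\in J}z_j^{k_j},\qquad J\subset I,\quad0\le k_j<l.$$
Here $\Theta_\lambda'$ does not depend on $y_j$ for $j\in J$, and it is $O(\prod_{j\in I\setminus J}z_j^l)$ uniformly in $\lambda$.

Since $|H|^p$ is a polynomial, the integral in $y_j$ for $j\in J$ is elementary. Its only singularity is a pole of order at most $p+1$ at $\zeta_j=2k_j$. The other integrals converge uniformly on $\mathscr T$, where $\operatorname{Re}\zeta_j\le\rho_j\le2l-1$. This proves the claim.

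We may now move the integral in (2.4), with $v=D_*^{p+1}u$, down to $\mathfrak a$. Let $F_*$ be the average of $q_*^{p+1}F$ over $W$, a continuous function on $\mathfrak a$. As in Lemma 2.2,
$$\int D_*^{p+1}u(t)\,d(x,t)^p\,dt=\int_{\mathfrak a}\hat u(\xi)\varphi_\xi(x)F_*(\xi)\,d\xi,\qquad u\in\mathscr D.$$
Since $q_*(i\rho)=0$, every $\mu$ annihilating $s^p$ satisfies $\int\hat u\,\tilde\mu F_*=0$ for all $u\in\mathscr D$. By (S.3), $\tilde\mu F_*=0$.

If $F_*\not\equiv0$, Lemma 2.3 shows that $p$ is determining. Hence (i) implies $F_*\equiv0$. Taking $x=o$ then gives
$$(D_*^{\mathsf t})^{p+1}|x|^p=0.\tag{4.1}$$
This proves (ii). $\square$

To decide when (4.1) holds for all even $p$, we need an algebraic lemma.

**LEMMA 4.1.** *Let $v_1,\ldots,v_s\in\mathbb Z^r$ span $\mathbb R^r$ and lie in an open half-space bounded by a hyperplane through $0$. Over a field of characteristic zero, let $U\ne0$ be a Laurent polynomial, and let $V=\prod(1-c_iz^{v_i})$, $c_i\neq0$, be squarefree. Then no nonzero polynomial vanishes on all the exponents occurring in the formal series $U\sqrt V$.*

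**Proof.** We use induction on $r$, the case $r=0$ being trivial. After a unimodular change of variables, the first positive half-axis is an extreme ray of the cone generated by the $v_i$. Write $V=V_1(z_1)V_2$, where $V_1$ collects the factors belonging to this ray.

The projections of the other $v_i$ along this ray span $\mathbb R^{r-1}$ and again lie in an open half-space. Thus, with $z'=(z_2,\ldots,z_r)$,
$$U\sqrt{V_2}=\sum_\gamma U_\gamma(z_1)\,(z')^\gamma,$$
where the $U_\gamma$ are Laurent polynomials. The polynomial $V_2$ remains squarefree over the field of rational functions of $z_1$. By induction, no nonzero polynomial vanishes on $\{\gamma:U_\gamma\ne0\}$.

For each such $\gamma$ the series $U_\gamma\sqrt{V_1}$ has infinitely many terms, because $\sqrt{V_1}$ is not rational. A polynomial vanishing on the exponents of $U\sqrt V$ therefore vanishes on all the corresponding lines $\mathbb C\times\{\gamma\}$. Hence it is zero. $\square$

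**THEOREM 4.2.** *Let $M$ be a simply connected symmetric space of nonpositive curvature.*

(a) *If $M$ has a flat factor, or an irreducible factor all of whose root multiplicities are even, then $\mathscr E(M)=\{2,4,6,\ldots\}$.*

(b) *Otherwise $\mathscr E(M)=\{2,4,\ldots,2k\}$ for some integer $k\ge0$.*

(c) *If $M$ is as in* (b) *and has rank one, then $\mathscr E(M)$ is empty.*

**Proof.** By Theorem 3.1 only even $p$ need be considered. We recall that if $\alpha$ and $2\alpha$ are both roots, then $m_\alpha$ is even and $m_{2\alpha}$ is odd.

(a) The flat case was settled in the proof of Theorem 4.1. Squared distances add over factors. It is therefore enough to show the following for a space with even multiplicities: for every polynomial $u$ on $\mathfrak a$, the functions $\Delta^ju$, $j\ge0$, span a finite-dimensional space. A nonzero polynomial in the Laplacian of that factor then annihilates $|x|^p$.

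The root system is reduced. The functions $\Delta^ju$ are meromorphic on $\mathfrak a+i\mathfrak a$, with poles only on the hyperplanes $\alpha=i\pi l$, $l\in\mathbb Z$. The operator $\Delta$ commutes with the reflection in each such hyperplane. Near a generic point of it, with $s:=\alpha-i\pi l$, we have
$$\Delta=|\alpha|^2\big(\partial_s^2+m_\alpha s^{-1}\partial_s\big)+\Delta'+Z.$$
Here $\Delta'$ is the flat Laplacian along the hyperplane, and $Z$ is a holomorphic vector field invariant under $s\mapsto-s$.

Thus $\Delta$ preserves the holomorphic germs that are even in $s$. Its first term annihilates $s^{1-m_\alpha}$, and $1-m_\alpha$ is odd. So $\Delta$ also preserves the odd germs with a pole of order at most $m_\alpha-1$. It follows that $\delta\Delta^ju$ is holomorphic outside a set of codimension two, and hence entire.

By (S.1),
$$\delta\Delta^ju=\sum_{|\gamma|\le\deg u}y^\gamma R_\gamma,$$
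where each $R_\gamma$ is $\delta$ times a polynomial in the $\coth\alpha$. The $R_\gamma$ have the periods $i\pi e_1,\ldots,i\pi e_r$. Translating by periods and interpolating shows that each $R_\gamma$ is entire. Being rational in $z$, it is a Laurent polynomial.

Every $\coth\alpha$ stays bounded as one variable $z_k$ tends to $0$ or $\infty$, the others being fixed and generic. So the degrees of $R_\gamma$ in $z_k$ and $z_k^{-1}$ do not exceed those of $\delta$. These bounds do not depend on $j$, which proves (a).

(b) Suppose that the radial part of an invariant operator annihilates $|H|^p$. Its coefficients are periodic, so it annihilates $\langle H+Y,H+Y\rangle^{p/2}$ for all periods $Y$. This expression is a polynomial in $Y$, so the same holds for all $Y$. Thus *the radial part annihilates all partial derivatives of $|H|^p$.*

In particular, for $p\ge4$ it annihilates $|H|^{p-2}$, which is a multiple of $\Delta_{\mathfrak a}|H|^p$. Therefore $\mathscr E(M)$ is an initial segment of the even integers.

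The derivatives of $|H|^p$ span a space containing all polynomials of degree at most $p/2$. Indeed, $|H|^p$ is a positive multiple of $\int\langle H,e\rangle^pde$ over the unit sphere. For a nonzero homogeneous polynomial $S$ of degree $p/2$ this gives $\bar S(\partial)S(\partial)|H|^p>0$. Hence $S\mapsto S(\partial)|H|^p$ is a bijection in degree $p/2$. Lower degrees follow by differentiation.

Assume now that $\mathscr E(M)$ contains every even $p$. By (4.1) and the preceding remarks, the radial part of $(D_*^{\mathsf t})^{p+1}$ has the form $\sum_{|\gamma|>p/2}B_\gamma\partial^\gamma$. The $B_\gamma$ are power series in $z$. Transposing and using (S.5), we get
$$q_*(\lambda)^{p+1}\,\delta\Phi_\lambda=\sum_{|\gamma|>p/2}(-\partial)^\gamma\big(B_\gamma\,\delta\Phi_\lambda\big).$$

Fix $\nu$ and compare the coefficients of $e^{i\lambda+\rho-\nu}$. On the right, each term is $(\nu-\rho-i\lambda)^\gamma$ times a linear combination of the finitely many $\theta_{\nu'}(\lambda)$ with $\nu'\le\nu$. Let $\Pi$ be a common denominator of these rational functions; it does not depend on $p$. Then the polynomial $q_*^{p+1}\Pi\theta_\nu$ vanishes to order greater than $p/2$ at $\lambda=i\rho-i\nu$. As $p$ is arbitrary,
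$$\theta_\nu\equiv0\quad\text{unless}\quad q_*(i\rho-i\nu)=0.$$

By (2.2), the nonzero polynomial $\nu\mapsto q_*(i\rho-i\nu)$ vanishes on all exponents of
$$\prod_\alpha(1-e^{-2\alpha})^{m_\alpha/2}=U\sqrt V,\qquad V:=\prod_{m_\alpha\ \mathrm{odd}}(1-e^{-2\alpha}),$$
where $U$ is a nonzero polynomial in $z$. The positive roots of odd multiplicity are pairwise nonproportional, so $V$ is squarefree. They span $\mathfrak a$, because each irreducible factor has such a root and its Weyl group acts irreducibly. This contradicts Lemma 4.1 and proves (b).

(c) Here the dimension $N=1+m_\alpha+m_{2\alpha}$ is even, and the invariant operators are the polynomials in $\Delta$. Let $s$ be the distance from $o$. If such an operator annihilates $s^p$, then by the beginning of (b) its radial part annihilates $s$. But the leading Laurent term of $\Delta^js$ at zero is
$$s^{1-2j}\prod_{l=0}^{j-1}(1-2l)(N-1-2l),$$
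which is nonzero for even $N$. The functions $\Delta^js$ are thus linearly independent, and the operator is zero. Theorem 4.1 completes the proof. $\square$

**Remark 4.1.** Every $p>0$ is determining on the even-dimensional real hyperbolic spaces, and on the complex, quaternionic and octonionic ones. There the Fréchet function contains the whole law, while in Euclidean space it contains only the mean and the total variance.

On odd-dimensional real hyperbolic spaces the exceptions are exactly Hall's. In dimension three, for instance, $\Delta^3|x|^2=0$. The exceptions are also exactly Hall's on the full cones of positive definite matrices, which have a flat factor.

**Remark 4.2.** The integer $k$ in (b) can be positive. Let $M$ consist of the real positive definite matrices of order $m\ge3$ and determinant one. Extended homogeneously to the cone, the squared distance from $I$ is
$$\operatorname{tr}\log^2x-m^{-1}(\log\det x)^2.$$
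Cayley's identity ([8], Chapter VII) states that
$$\det(\partial)(\det x)^s=s\big(s+\tfrac12\big)\cdots\big(s+\tfrac{m-1}2\big)(\det x)^{s-1}.$$
So the invariant operator $\mathscr C:=(\det x)^2\det(\partial)^2$ multiplies $(\det x)^s$ by a polynomial with a double zero at $s=0$. Hence $\mathscr C^2$ annihilates $(\log\det x)^2$, and $\det(\partial)^2$ annihilates $\log\det(x+uI)$ for $u>0$.

Differentiation in $u$ and Cauchy's formula give $\mathscr C\operatorname{tr}\log^2x=0$. The operator induced by $\mathscr C^2$ on $M$ is nonzero, since the determinant does not vanish identically on traceless matrices. Thus $2\in\mathscr E(M)$.

## 5. Spatial distribution functions and energy distance

For a law $P$ on $M$, the *spatial distribution function* is the vector field
$$R_P(t):=E\big[\nabla_td(X,t)\,1\{X\ne t\}\big].$$
For $p=1$ the function $h_P^\circ$ exists for every $P$. It is Lipschitz, vanishes at $o$, and by Fubini's theorem has weak gradient $R_P$. Theorem 3.1 therefore gives the following extension of Koltchinskii's Euclidean theorem [13].

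**THEOREM 5.1.** *On a simply connected symmetric space of nonpositive curvature, $R_P=R_Q$ almost everywhere implies $P=Q$. No moment condition is needed.*

A metric space has *negative type* if $\iint d(x,t)\,d\mu(x)\,d\mu(t)\le0$ for all signed measures $\mu$ of total mass zero and finite first moment. It has *strong negative type* if, moreover, equality forces $\mu=0$. The latter property makes energy distance separate laws and distance covariance characterize independence [15].

Real and complex hyperbolic spaces have negative type [7]. Lyons [16] proved strong negative type for the real ones and left the complex case open.

Suppose that $M$ has negative type and that equality holds for $\mu$. The Cauchy–Schwarz inequality for this semidefinite form shows that $\mu$ is orthogonal to the difference of the unit masses at $t$ and $o$. This says that $h_\mu^\circ(t)=0$ with $p=1$. By Theorem 3.1 we obtain

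**THEOREM 5.2.** *Every finite-dimensional complex hyperbolic space has strong negative type.*

## 6. Empirical Hall functions

The Gaussian approximation needed for statistical use of these results follows from known general theorems. It holds for every $p>0$ and on all of $M$. Let
$$H_n^\circ(t):=n^{-1/2}\sum_{i=1}^n\big(d(X_i,t)^p-|X_i|^p-h_P^\circ(t)\big).$$

**THEOREM 6.1.** *Let $M$ be as in Theorem* 3.1 *and let $p>0$. If $E|X|^{2p}<\infty$, then on a suitable probability space there are centred Gaussian processes $B_n$, with continuous paths and the covariance of $H_n$, such that*
$$\sup_{t\in M}\frac{|H_n(t)-B_n(t)|}{(1+|t|)^{p'}}=o_P(1).$$
*If only $E|X|^{2p'}<\infty$, the corresponding statement holds for $H_n^\circ$ with the denominator $(1+|t|)^p$. In both cases the weighted Gaussian processes have bounded paths.*

**Proof.** The two weighted processes are the empirical processes indexed by
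$$\left\{\frac{d(\cdot,t)^p-|t|^p}{(1+|t|)^{p'}}:t\in M\right\}\quad\text{and}\quad\left\{\frac{d(\cdot,t)^p-|\cdot|^p}{(1+|t|)^{p}}:t\in M\right\}.$$
By (1.1) these classes have the envelopes $C(1+|x|)^p$ and $C(1+|x|)^{p'}$. They are pointwise measurable, by continuity in $t$.

Up to scale, each irreducible factor of $M_1$ is a totally geodesic submanifold of a cone of positive definite matrices ([6], Section 2.6). In that cone, $d(x,t)^2$ is the sum of the squared logarithms of the eigenvalues of $x^{-1}t$. Hence the subgraphs in either class are traces of a family definable in the real exponential field. This structure is o-minimal [21], so its definable families are Vapnik–Chervonenkis classes [14].

A pointwise measurable VC-subgraph class with square integrable envelope is Donsker ([20], Theorems 2.5.2 and 2.6.7). Every Donsker class admits the stated approximation in probability [5]. The Gaussian paths are continuous because both families are continuous in $L^2(P)$. $\square$

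To test the hypothesis $P=P_0$, let $P_n$ be the empirical measure and put
$$T_n:=n^{1/2}\sup_{t\in M}\frac{|h^\circ_{P_n}(t)-h^\circ_{P_0}(t)|}{(1+|t|)^p}.$$
If $p$ is determining and $P\ne P_0$, then $h^\circ_P(t)\ne h^\circ_{P_0}(t)$ for some $t$. Combining the strong law of large numbers at this point with Theorem 6.1, we arrive at

**THEOREM 6.2.** *Let $M$ be as in Theorem* 3.1, *let $p>0$ lie outside $\mathscr E(M)$, and let $P_0$ have a finite moment of order $2p'$. Under $P_0$, the statistic $T_n$ converges in distribution to a finite Gaussian supremum. Under every other law with a finite moment of order $p'$, $T_n\to\infty$ almost surely. For $0<p\le1$ both statements hold without any restriction on the laws.*
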